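# Universality of Large-Step Stochastic Gradient Descent for Shallow ReLU Networks on Encoded Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Lei [14] showed that, on data separable by the neural tangent kernel (NTK), stochastic gradient descent (SGD) trains a shallow ReLU network to nearly optimal risk with $O(n)$ gradient computations. We study the same algorithm with a polynomially large constant step size and no separability assumption. Consider any polynomial-time learner that outputs a shallow ReLU network with polynomially bounded integer weights. We prove that SGD on suitably encoded data matches its classification error up to $2\varepsilon$, under every distribution and in polynomial time. The encoding is randomized, acts on one example at a time, and does not depend on the distribution. It embeds most inputs in the unit sphere and replaces at most an $\varepsilon$ fraction of the examples by synthetic ones. Earlier universality theorems required a specially designed network and initialization. Here the network has one hidden layer and symmetric Gaussian initialization, and the batch size is one. In particular, SGD learns all encoded parities in polynomial time, even with adversarial gradient errors of inverse-polynomial size. With errors of the same size and the same polynomial-size sample, gradient descent (GD) can need exponentially many steps.

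## 1 Introduction

The theory of shallow ReLU networks is well developed under NTK separability with margin $\gamma$. A polylogarithmic width suffices for GD [11], and GD attains the risk $\widetilde O(1/(n\gamma^2))$ [13]. Liu and Lei [14] obtained this rate for SGD on a fixed sample, reducing the number of gradient computations from $O(n^2)$ to $O(n)$. Their proof takes a small step size so that the fluctuations of SGD cannot carry the weights far from initialization. They leave open what can be guaranteed beyond this regime.

This raises two questions. What can the same algorithm learn when single examples are allowed to move the weights far? Can its advantage over GD be much larger than a factor of $n$?

Answers are known for designed networks. Abbe and Sandon [3] proved that SGD can emulate every efficient learner if the architecture and the initial weights are built for that purpose. For standard networks, statistical query (SQ) lower bounds are commonly used as a guide to the limits of SGD [5], and parities are the standard hard example [12, 17].

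We show that the network need not be designed. We keep the architecture, initialization, logistic loss, unit-norm inputs and sampling rule of [14]. We increase the step size and pass each example through a fixed randomized map. Our contributions are as follows.

1. We describe the entire SGD trajectory on the encoded data. Each neuron stores the same few training examples, evaluates a Boolean circuit on them, and acquires the weight vector that the circuit outputs (Theorem 2).
2. We deduce that SGD matches, with polynomial overhead, any learner that outputs a shallow network with polynomially bounded integer weights (Theorem 4). No assumption is made on the distribution or the label noise, and the width does not depend on the learner's running time. One encoding serves all short programs within a given time budget (Corollary 5).
3. We show that SGD learns encoded parities under every input distribution in polynomial time (Corollary 6). At the same inverse-polynomial gradient accuracy, GD can need $2^{\Omega(k)}$ steps on $k$-bit parities (Theorem 7).

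Like the theorem of [3], ours is an emulation result: the synthetic examples carry the program. It concerns classification error rather than logistic risk, and it does not cover the step sizes of [14] on the unit sphere.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 gives the construction and the results, and Section 5 concludes. The proofs are in Appendix A.

## 2 Related Work

**Universality of gradient methods.** The closest results are those of Abbe and Sandon [3] and of Abbe et al. [2], who relate the power of SGD to the batch size and the gradient precision. They allow arbitrary hypotheses and unencoded inputs, but design the network. We use a standard network and design the encoding, so neither result contains the other. Without an encoding, SGD on standard fully connected networks is not universal, under a cryptographic assumption [1]. Barzilai and Shamir [5] prove lower bounds for unmodified SGD on multi-index models.

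**Computation by training data.** Chatziafratis et al. [6] showed that online gradient descent on a designed sequence of examples can perform polynomial-space computations. The idea of placing a program in the data is theirs. In our setting the examples are i.i.d., they are visited in random order, the initialization is random, and the computation must end in a predictor that generalizes. Our gates follow circuit simulations by sandpiles, and our relays play the role of the diodes used there [15].

**Separations from kernels.** Feldman et al. [8] asked whether distribution-free learning by SQ algorithms or by SGD implies low dimension complexity. Negative answers were given for SQ algorithms [16], for a gradient method on two-layer networks [4], and for ordinary SGD [7]. These works separate particular classes from linear models. Our theorem applies to a general learner and reaches classes that are hard for all SQ algorithms.

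## 3 Problem Setup

Let $\rho$ be a distribution of pairs $\mathbf z=(\mathbf x,y)$ with $\mathbf x\in\mathbb R^d$, $\|\mathbf x\|_2=1$ and $y\in\{\pm1\}$. Let $S=\{\mathbf z_1,\dots,\mathbf z_n\}$ be an i.i.d. sample. The network and the loss are

$$\Phi(\mathbf W;\mathbf x)=\frac1{\sqrt m}\sum_{j=1}^m s_j\,\sigma(\mathbf w_j^\top\mathbf x),\qquad f(\mathbf W;\mathbf z)=\log\big(1+e^{-y\Phi(\mathbf W;\mathbf x)}\big),$$

where $\sigma(a)=\max\{a,0\}$ and the signs $s_j\in\{\pm1\}$ are fixed. We write $F_S$ for the average of $f$ over $S$, and $\operatorname{err}_\rho(h)=\Pr_\rho[yh(\mathbf x)\le0]$.

**Definition 1 (Initialization).** The width $m$ is even. For $j\le m/2$, the vectors $\mathbf w_{1,j}\sim N(0,I_d)$ are independent, $\mathbf w_{1,j+m/2}=\mathbf w_{1,j}$ and $s_{j+m/2}=-s_j$. Thus $\Phi(\mathbf W_1;\cdot)=0$.

**Definition 2 (SGD and GD with accuracy $\tau$).** For $t=1,\dots,T$, SGD draws $i_t$ uniformly from $[n]$ and sets

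$$\mathbf W_{t+1}=\mathbf W_t-\eta\big(\nabla f(\mathbf W_t;\mathbf z_{i_t})+\boldsymbol\zeta_t\big),$$

where $\sigma'(0)=1$ and the errors $\boldsymbol\zeta_t$ are arbitrary subject to $\|\boldsymbol\zeta_t\|_2\le\tau$. GD uses $\nabla F_S(\mathbf W_t)$ in place of the stochastic gradient.

For $\tau=0$ this is the update of [14]. Put $\boldsymbol\omega_{t,j}=\sqrt m\,\mathbf w_{t,j}/\eta$. A step on $(\mathbf x,y)$ then reads

$$\boldsymbol\omega_{t+1,j}=\boldsymbol\omega_{t,j}+q_t\,y\,s_j\,\mathbb I_{[\boldsymbol\omega_{t,j}^\top\mathbf x\ge0]}\,\mathbf x-\sqrt m\,\boldsymbol\zeta_{t,j},\tag{3.1}$$

where

$$q_t=\frac1{1+e^{y\Phi(\mathbf W_t;\mathbf x)}},\qquad \Phi(\mathbf W_t;\mathbf x)=\frac\eta m\sum_j s_j\,\sigma(\boldsymbol\omega_{t,j}^\top\mathbf x).\tag{3.2}$$

Neuron $j$ is *active* on $\mathbf x$ if $\boldsymbol\omega_{t,j}^\top\mathbf x\ge0$.

The raw data $(\mathbf u,y)$ follow an arbitrary distribution $\mathcal D$ on $\{0,1\}^k\times\{\pm1\}$. We write $\bar{\mathbf u}=(\mathbf u,1)$.

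**Definition 3 (Learner).** A learner $A$ is a Boolean circuit of fan-in two. It reads $n_0$ raw examples and outputs, in binary, integer vectors $\mathbf v_r^{+},\mathbf v_r^-\in[-B,B]^{k+1}$ for $r\in[K]$, where $B\ge1$. Its hypothesis is

$$h(\mathbf u)=\sum_{r=1}^K\Big(\sigma\big(\langle\mathbf v_r^{+},\bar{\mathbf u}\rangle\big)-\sigma\big(\langle\mathbf v_r^{-},\bar{\mathbf u}\rangle\big)\Big).\tag{3.3}$$

Its size $|A|$ counts inputs, gates and outputs.

**Definition 4 (Encoding).** An encoding maps one raw example to a pair $\operatorname{Enc}(\mathbf u,y;\xi)$ consisting of a unit vector and a label. The random variable $\xi$ is drawn afresh and independently for each example. The encoding is *$\varepsilon$-faithful* if, with probability at least $1-\varepsilon$ over $\xi$, it has the form $(\mathbf u,y)\mapsto(\phi(\mathbf u;\xi),y)$.

From now on $\rho$ is the image of $\mathcal D$ under the encoding. Training and test examples both follow $\rho$.

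## 4 Main Results

Fix a learner $A$, numbers $\varepsilon,\delta\in(0,1/2)$ and an even width

$$m\ge C\,(kKB)^2\big(K+\log(1/\delta)\big),\tag{4.1}$$

where $C$ is a large absolute constant. By adding zero vectors we may assume $K=2^L$ with $L\ge1$.

The construction rests on one observation. Suppose that all neurons active on $\mathbf x$ have sign $s$ and the label is $-s$. For large $\eta$ we have $q_t\approx1$, so each neuron follows the rule

$$\text{if }\boldsymbol\omega^\top\mathbf x\ge0,\text{ replace }\boldsymbol\omega\text{ by }\boldsymbol\omega-\mathbf x.$$

On nearly orthogonal examples this rule acts once per example. Small overlaps between the examples decide which one becomes active next.

### 4.1 Optimization Analysis

**Circuits.** For each sign $s$, form a circuit whose inputs are the bits of $n_0$ examples and $L$ *seed* bits naming an index $r\in[K]$. It runs $A$ and outputs the binary digits of the positive and negative parts of each entry of $\mathbf v_r^s$.

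By computing each value together with its negation [10], we may assume that this circuit has only AND and OR gates of fan-in two, applied to input literals. Both literals of every input bit are present, and each output has its own gate. Subdivide every wire by a *relay*, which copies its input, and call the result $\mathcal C^s$. Its *nodes* are the literals, gates and relays, and $g\to g'$ denotes an edge.

Each output node $g$ has a place value $\mathbf p_g$, which is a signed power of two times a coordinate vector. Then $\|\mathbf p_g\|_1\le B$ and

$$\mathbf v_r^s=\sum_{\text{outputs }g\text{ of }\mathcal C^s\text{ with value }1}\mathbf p_g.\tag{4.2}$$

We call the $n_0$ example positions *slots*. Let $Q$ be the total number of slots and of nodes in $\mathcal C^+$ and $\mathcal C^-$. It is polynomial in $|A|$ and $B$.

**Frequencies.** Let $N=L+\lceil\log_2(m/\delta)\rceil$, and define

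$$\begin{aligned}
\pi_1&=\frac{\varepsilon}{2N},&T_1&=\Big\lceil\frac2{\pi_1}\log\frac N\delta\Big\rceil,\\
\pi_2&=\frac\delta{4T_1},&T_2&=\Big\lceil\frac2{\pi_2}\log\frac2\delta\Big\rceil,\\
\pi_3&=\frac{\delta}{2Q(T_1+T_2)},\qquad&T_3&=\Big\lceil\frac2{\pi_3}\log\frac{Q^2}\delta\Big\rceil,
\end{aligned}$$

$$T_0=T_1+T_2+QT_3+\Big\lceil\frac8{\pi_3}\log\frac{2(N+Q+2)}\delta\Big\rceil=\widetilde O\Big(\frac{Q^2}{\varepsilon\delta^2}\Big).$$

Fix a horizon $T\ge T_0$. Put $R=14BQ$ and $\lambda=c_0/(KNTR)$, where $c_0$ is a small absolute constant.

**Coordinates.** The space $\mathbb R^d$ has a separate standard basis vector for each of the following objects:

- $\mathbf e_a$ for each *primer* $a\in[N]$, the first $L$ of which supply the seed bits;
- $\mathbf e_+$ and $\mathbf e_-$ for two *switches*;
- $\mathbf e_g$ for each node and $\mathbf e_i$ for each slot;
- $\mathbf e_\kappa$ for each of $\lceil T/\varepsilon\rceil$ *tags* $\kappa$.

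Let $\mathbf c=N^{-1}\sum_a\mathbf e_a$. For a node $g$ of $\mathcal C^s$ put

$$\mathbf b_g=\theta_g\mathbf e_s+3\mathbf e_{-s}+\mathbf d_g-J_g\sum_{g':\,g\to g'}\mathbf e_{g'},$$

with the following parameters.

| Node $g$ | $\theta_g$ | $\mathbf d_g$ | $J_g$ |
|---|---|---|---|
| data literal or OR gate | $1$ | $0$ | $4$ |
| AND gate | $3$ | $0$ | $4$ |
| relay | $3$ | $0$ | $2$ |
| literal "seed bit $a$ is 1" | $1$ | $4s\mathbf e_a$ | $4$ |
| literal "seed bit $a$ is 0" | $-1$ | $-4s\mathbf e_a$ | $4$ |

Let $\mathcal L^s(i,\mathbf u,y)$ be the set of $k+1$ data literals of $\mathcal C^s$ that are true when slot $i$ holds $(\mathbf u,y)$. Put

$$\mathbf b_{i,\mathbf u,y}=-3\mathbf e_+-\mathbf e_--2\sum_{s=\pm1}s\sum_{g\in\mathcal L^s(i,\mathbf u,y)}\mathbf e_g,\qquad \mathbf b_{\mathbf u}=-\sum_{\text{outputs }g}\langle\mathbf p_g,\bar{\mathbf u}\rangle\,\mathbf e_g,$$

where the last sum runs over both circuits. All the vectors $\mathbf b$ have $\ell_1$ norm at most $R$. For a basis vector $\mathbf e$ and a short vector $\mathbf b\perp\mathbf e$, let $\mathbf x(\mathbf e,\mathbf b)=\sqrt{1-\|\mathbf b\|_2^2}\,\mathbf e+\mathbf b$.

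**Definition 5 (The encoding).** Independently of $(\mathbf u,y)$, choose a type with the probability shown and output the corresponding example.

| Type | Example | Probability |
|---|---|---|
| primer $a$ | $(\mathbf e_a,+1)$ | $\pi_1$ each |
| switch $s$ | $(\mathbf x(\mathbf e_s,\lambda s\mathbf c),-s)$ | $\pi_2$ each |
| node $g$ of $\mathcal C^s$ | $(\mathbf x(\mathbf e_g,\lambda^2\mathbf b_g),-s)$ | $\pi_3$ each |
| slot $i$ | $(\mathbf x(\mathbf e_i,\lambda^2\mathbf b_{i,\mathbf u,y}),-1)$ | $\pi_3$ each |
| ordinary | $(\mathbf x(\mathbf e_\kappa,\lambda^3\mathbf b_{\mathbf u}),y)$, with $\kappa$ a uniform tag | the remainder |

We call the first four kinds *synthetic*. Their total probability is at most $\varepsilon/2+\delta/T_1\le\varepsilon$, so the encoding is $\varepsilon$-faithful.

For a primer $a$, let $\beta_{j,a}=\mathbb I_{[\mathbf w_{1,j}^\top\mathbf e_a>0]}$. The *seed* of neuron $j$ is $(\beta_{j,1},\dots,\beta_{j,L})$, and it names an index $r(j)\in[K]$. Let $\mu_r$ be the fraction of $j\le m/2$ with $r(j)=r$.

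**Definition 6 (Initialization event $E_1$).** This is the event that:

1. $\|\mathbf w_{1,j}\|_2\le\sqrt{md/\delta}$ for all $j$;
2. $|\mathbf w_{1,j}^\top\mathbf e_a|>\delta/(mN)$ for all $j$ and all primers $a$;
3. every $j$ has $\beta_{j,a}=1$ for some $a$;
4. every $a$ has $\beta_{j,a}=1$ for at least $m/8$ indices $j\le m/2$;
5. $\sum_r|\mu_r-1/K|\le1/(4K(k+1)B)$.

**Definition 7 (Sampling event $E_2$).** This is the event that:

1. the first $T_1$ steps draw every primer and no other synthetic type;
2. the next $T_2$ steps draw both switches and no node or slot;
3. each of the next $Q$ blocks of $T_3$ steps draws every node and every slot.

**Lemma 1.** *If (4.1) holds and $n\ge T_0$, then $\Pr(E_1\cap E_2)\ge1-11\delta$.*

We compare SGD with a discrete process.

**Definition 8 (Reference trajectory).** Start from $\bar{\boldsymbol\omega}_{1,j}=0$. When SGD draws an example with input $\mathbf x$, proceed as follows.

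- At the first draw of primer $a$, add $s_j\beta_{j,a}\mathbf e_a/2$ to every $\bar{\boldsymbol\omega}_j$.
- At the first draw of switch $s$, subtract $\mathbf x$ from each $\bar{\boldsymbol\omega}_j$ with $s_j=s$.
- At the first draw of type slot $i$, subtract $s_j\mathbf x$ from every $\bar{\boldsymbol\omega}_j$. The slot is now *loaded* with the underlying raw example.
- At a draw of node $g$ of $\mathcal C^s$, take each $j$ with $s_j=s$ for which $g$ is enabled and has not yet fired. Subtract $\mathbf x$ from $\bar{\boldsymbol\omega}_j$. We say that $g$ has now *fired* for $j$.

All other draws change nothing. A data literal is *enabled* if its slot is loaded and makes it true. A seed literal is enabled for $j$ if the seed of $j$ makes it true. A relay or OR gate is enabled for $j$ if a predecessor has fired for $j$, and an AND gate if both have.

We require

$$\eta\ge\eta_0:=\frac{m\sqrt{d/\delta}}{\lambda^4},\qquad \tau\le\frac{\delta\lambda^3}{\eta TmN}.\tag{4.3}$$

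**Theorem 2 (Trajectory of SGD).** *Run SGD on data encoded by Definition 5, and assume (4.3). Let $\Pi$ set the tag coordinates to zero. On $E_1\cap E_2$, for every raw sample and all admissible gradient errors,*

$$\|\Pi\boldsymbol\omega_{t,j}-\bar{\boldsymbol\omega}_{t,j}\|_2\le2tR\lambda^3\qquad\text{for all }t\le T+1\text{ and }j\in[m].\tag{4.4}$$

**Remark 1.** As in [14, Theorem 2], this localizes the whole trajectory in the $(2,\infty)$-norm. Here the center moves far from initialization, and it depends on individual training examples.

### 4.2 Generalization Analysis

On $E_2$ all slots are loaded by time $T_0$. Let $h$ be the hypothesis that $A$ outputs on the loaded examples. The next lemma shows that the trained network reproduces $h$.

**Lemma 3.** *Under the conditions of Theorem 2, let $T_0<t\le T+1$, and let $\kappa$ be a tag that SGD does not draw in its $T$ steps. Then, on $E_1\cap E_2$, for every $\mathbf u\in\{0,1\}^k$,*

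$$\Big|\frac{2K}{\eta\lambda^3}\,\Phi\big(\mathbf W_t;\mathbf x(\mathbf e_\kappa,\lambda^3\mathbf b_{\mathbf u})\big)-h(\mathbf u)\Big|\le\frac12.$$

**Theorem 4 (Universality of SGD).** *Let $A$ be a learner as in Definition 3. Assume (4.1), (4.3) and $n,T\ge T_0$, and use the encoding of Definition 5. Let $\mathcal D$ be any distribution on which $A$, given $n_0$ i.i.d. examples, has error at most $\varepsilon'$ with probability at least $1-\delta'$. Then, with probability at least $1-\delta'-11\delta$, SGD satisfies*

$$\operatorname{err}_\rho\big(\Phi(\mathbf W_t;\cdot)\big)\le\varepsilon'+2\varepsilon\qquad\text{for all }T_0<t\le T+1.$$

*One can take $n=T=T_0$ and have $T_0$, $d$, $m$, $\eta$ and $1/\tau$ all polynomial in $|A|$, $B$, $1/\varepsilon$ and $1/\delta$.*

**Remark 2.** With exact gradients, every $\eta\ge\eta_0$ works. If the unit-norm convention is dropped, any smaller step size works too. Indeed, multiplying the inputs by $\alpha\ge1$ and dividing $\eta$ by $\alpha$ changes the weight recursion only by multiplying $\Phi$ by $\alpha$ inside $q_t$. For $\tau=0$, the proof evaluates $q_t$ only where $\Phi=0$ or $|\Phi|$ is large, so it is unaffected.

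The dependence of the encoding on $A$ can be removed by enumerating programs, as in [9].

**Corollary 5 (One encoding for all short programs).** *Fix a universal machine and a budget $M\ge k$. There are an $\varepsilon$-faithful encoding and parameters $d,m,\eta,n=T$ of size $\operatorname{poly}(M,1/\varepsilon,1/\delta)$, depending only on $k,M,\varepsilon,\delta$, with the following property.*

*Suppose that a deterministic program of at most $\log_2M$ bits, given $k$ and $M$ examples from $\mathcal D$, outputs within $M$ steps a network (3.3) with $K,B\le M$. Suppose that its error is at most $\varepsilon'$ with probability at least $1-\delta'$. Then the last SGD iterate has error at most $\varepsilon'+3\varepsilon$ with probability at least $1-\delta'-12\delta$.*

### 4.3 Beyond NTK separability

For $\mathbf v\in\{0,1\}^k$, let $\chi_{\mathbf v}(\mathbf u)=(-1)^{\mathbf v^\top\mathbf u}$.

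**Corollary 6 (Parities).** *There are an $\varepsilon$-faithful encoding and parameters $d,m,\eta,T,1/\tau$ of size $\operatorname{poly}(k,1/\varepsilon,1/\delta)$ with the following property. For every $\mathbf v$, every distribution of $\mathbf u$ with labels $y=\chi_{\mathbf v}(\mathbf u)$, and every $n\ge T$, the last iterate of SGD with accuracy $\tau$ has error at most $3\varepsilon$ with probability at least $1-12\delta$.*

No faithful encoding does the same for inexact GD on a large sample. The argument is a standard one [2, 12, 17], which we include for completeness.

**Theorem 7 (Lower bound for GD).** *Let $\mathbf u$ and $\mathbf v$ be independent and uniform, and let $y=\chi_{\mathbf v}(\mathbf u)$. Fix any $\varepsilon$-faithful encoding, any width and any sequence of step sizes, none depending on $\mathbf v$. If $0<\tau\le1$ and $n\ge32k/\tau^2$, there are gradient errors of norm at most $\tau$ for which GD satisfies, after $T'\ge1$ steps,*

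$$\mathbb E\,\operatorname{err}_\rho\big(\Phi(\mathbf W_{T'+1};\cdot)\big)\ge\frac{1-\varepsilon}2-\frac{6T'}{\tau^2\,2^k}.$$

**Remark 3.** Fix small $\varepsilon$ and $\delta$, take the parameters of Corollary 6, and let $n=\max\{T,\lceil32k/\tau^2\rceil\}$, which is polynomial in $k$. The two methods then share the network, the training set and the gradient accuracy. SGD succeeds with at most $n$ gradient computations, while GD can remain near chance for $2^{\Omega(k)}$ steps. The theorem makes no claim about GD in exact arithmetic.

**Remark 4.** These distributions lie far outside the NTK-separable setting. Any margin $\gamma$ in [14, Assumption 4] is at most $\|\mathbb E[y\nabla\Phi(\mathbf W_1;\mathbf x)\mid\text{ordinary type}]\|_2$. For uniform $\mathbf u$, Parseval's identity bounds the mean square of this quantity over $\mathbf v$ by $2^{-k}$.

| Work | Network and initialization | Data | What is learned |
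|---|---|---|---|
| [14] | shallow ReLU, Gaussian | unencoded | NTK-separable distributions |
| [7] | fully connected ReLU, Gaussian | constructed classes | classes of superpolynomial dimension complexity |
| [2, 3] | designed | unencoded | anything an efficient learner learns |
| Thm. 4 | shallow ReLU, Gaussian | encoded | anything an efficient learner learns in the form (3.3) with polynomial $B$ |

*Table 1: Polynomial-time learning guarantees for SGD. Theorem 4 uses a polynomially large constant step size.*

## 5 Conclusion

With a large constant step size and a per-example encoding, SGD on a randomly initialized shallow ReLU network matches every efficient learner that outputs such a network with polynomially bounded integer weights. Hence SQ lower bounds cannot be transferred to SGD merely because the architecture and the initialization are standard. Such a transfer must also restrict something else, such as the step size or the data.

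## A Proofs

We first show that SGD follows the reference trajectory, then evaluate the resulting network, and finally treat parities. Constants in $O(\cdot)$ are absolute and do not depend on $c_0$. We repeatedly use $Q\le T$ and $TR\lambda=c_0/(KN)$.

### A.1 Proofs on Optimization

*Proof of Lemma 1.* Each part of $E_1$ fails with probability at most $\delta$.

1. Apply Markov's inequality to $\sum_{j\le m/2}\|\mathbf w_{1,j}\|_2^2$.
2. A standard Gaussian lies in $[-x,x]$ with probability at most $x$. Take a union bound.
3. The failure probability is at most $m2^{-N}\le\delta$.
4. Hoeffding's inequality gives the bound $Ne^{-m/16}$, which is at most $\delta$ by (4.1).
5. The indices $r(j)$, $j\le m/2$, are independent and uniform, so $\sum_r|\mu_r-1/K|$ has mean at most $\sqrt{2K/m}$. By McDiarmid's inequality it exceeds its mean by $x$ with probability at most $e^{-mx^2/4}$. Now use (4.1).

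For $E_2$, note that $\pi_3\le\pi_2\le\pi_1$. By Chernoff's bound, the frequency in $S$ of every synthetic type is within a factor of two of its probability, except with probability $2(N+Q+2)e^{-n\pi_3/8}\le\delta$. Condition on such a sample. Then $E_2$ can fail in five ways:

- A primer is missed in the first window, with probability at most $Ne^{-T_1\pi_1/2}\le\delta$.
- A switch is drawn in the first window, with probability at most $4\pi_2T_1=\delta$.
- A switch is missed in the second window, with probability at most $2e^{-T_2\pi_2/2}\le\delta$.
- A node or slot is drawn in these two windows, with probability at most $2Q\pi_3(T_1+T_2)=\delta$.
- A node or slot is missed in one of the $Q$ blocks, with probability at most $Q^2e^{-T_3\pi_3/2}\le\delta$.

The total is $11\delta$. $\square$

*Proof of Theorem 2.*

**Step 1: Consequences of the parameter choices.** By (4.3) and $E_1$,

$$\|\boldsymbol\omega_{1,j}\|_2\le\lambda^4,\qquad \eta T\tau\le\frac{\delta\lambda^3}{mN},\qquad T\sqrt m\,\tau\le\lambda^4.\tag{A.1}$$

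Let $\Gamma=\eta\lambda^2/(2m)$. Then $\Gamma\ge1/(2\lambda^2)$, so $e^{-\Gamma}\le\lambda^3$ and

$$y\Phi\ge\Gamma\ \Longrightarrow\ q_t\le\lambda^3,\qquad y\Phi\le-\Gamma\ \Longrightarrow\ q_t\ge1-\lambda^3.\tag{A.2}$$

We argue by induction on $t$. The case $t=1$ follows from (A.1). Assume (4.4) at time $t$, and omit the time index. By (A.1), it suffices to show that the gradient term of (3.1), after applying $\Pi$, differs from the reference update by at most $R\lambda^3$.

**Step 2: A coarse description of the weights.** Obtain $\boldsymbol\omega_j^\circ$ from $\bar{\boldsymbol\omega}_j$ by replacing each summand $\mathbf x(\mathbf e,\mathbf b)$ by $\mathbf e$. Its entries are:

- $s_j\beta_{j,a}/2$ at each primer already drawn;
- $-1$ at the switch $s_j$, if it has been drawn;
- $-s_j$ at each loaded slot;
- $-1$ at each node that has fired for $j$;
- $0$ elsewhere.

We have $\|\mathbf x(\mathbf e,\mathbf b)-\mathbf e\|_2\le2\|\mathbf b\|_2$. The vector $\bar{\boldsymbol\omega}_j$ has at most one switch summand and at most $Q$ node or slot summands. Hence

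$$\|\Pi\boldsymbol\omega_j-\boldsymbol\omega^\circ_j\|_2\le2tR\lambda^3+2\lambda+2QR\lambda^2=O(\lambda).\tag{A.3}$$

For each of the vectors $\mathbf b$ in Section 4.1, it follows that

$$\boldsymbol\omega_j^\top\mathbf b=\boldsymbol\omega_j^{\circ\top}\mathbf b+O(R\lambda),\qquad|\boldsymbol\omega_j^{\circ\top}\mathbf b|\le R.\tag{A.4}$$

**Step 3: The five kinds of update.**

*Ordinary example.* The gradient term changes $\Pi\boldsymbol\omega_j$ by at most $\lambda^3\|\mathbf b_{\mathbf u}\|_2\le R\lambda^3$. The reference does not move.

*Primer $a$.* By $E_2$, its first draw is preceded only by ordinary examples and other primers. These have no $\mathbf e_a$ component. So the $a$-th coordinates of the weights have changed only through gradient errors, by at most $\delta\lambda^3/(mN)$ in total Euclidean norm. By part 2 of $E_1$, neuron $j$ is active exactly when $\beta_{j,a}=1$. Since $\Phi(\mathbf W_1;\cdot)=0$, we also have $|\Phi|\le\lambda^3$ and thus $|q_t-1/2|\le\lambda^3$. This matches the reference update.

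At a later draw, (3.2), (A.3) and part 4 of $E_1$ give $\Phi\ge\eta(1/16-O(\lambda))\ge\Gamma$. Hence $q_t\le\lambda^3$.

*Switch $s$.* By $E_2$, all primers have been drawn. Part 3 of $E_1$ and (A.3) give

$$s_j\,\boldsymbol\omega_j^\top\mathbf c\ge\frac1{2N}-O(\lambda).$$

If $s_j=-s$, only node and slot summands contribute to $\bar{\boldsymbol\omega}_j^\top\mathbf e_s$, each by at most $3\lambda^2$. Therefore

$$\boldsymbol\omega_j^\top\mathbf x\le O(T\lambda^2)-\frac{\lambda}{2N}<0,$$

and these neurons are inactive.

Now let $s_j=s$. At the first draw $\bar{\boldsymbol\omega}_j^\top\mathbf e_s=0$, so $\boldsymbol\omega_j^\top\mathbf x\ge\lambda/(2N)-O(\lambda^2)\ge\lambda^2$. Since $y=-s$, we get $y\Phi\le-\Gamma$. By (A.2), exactly the neurons of sign $s$ subtract $\mathbf x$, up to an error of $\lambda^3$. At later draws these neurons have $\boldsymbol\omega_j^\top\mathbf x=-1+O(\lambda)$, so no neuron is active.

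*Slot $i$.* By $E_2$, all primers and both switches have been drawn. Suppose that the slot is not loaded. Then $\bar{\boldsymbol\omega}_j^\top\mathbf e_i=0$, and no literal of this slot has fired. By (4.4) and (A.4),

$$\boldsymbol\omega_j^\top\mathbf x=\lambda^2\big(2+s_j+O(TR\lambda)\big).$$

All neurons are active, and $\Phi=\eta\lambda^2(1+O(TR\lambda))\ge\Gamma$. The label is $-1$, so every neuron subtracts $s_j\mathbf x$, up to an error of $\lambda^3$.

Suppose instead that the slot is loaded. Then $\boldsymbol\omega_j^\top\mathbf x=-s_j+O(\lambda)$, whichever raw example $\mathbf x$ encodes. Thus $y\Phi\ge\eta/4\ge\Gamma$ and $q_t\le\lambda^3$.

*Node $g$ of $\mathcal C^s$.* Again all primers and both switches have been drawn. If $g$ has fired for $j$, then $\boldsymbol\omega_j^\top\mathbf x=-1+O(\lambda)$ and $j$ is inactive.

Otherwise, Definition 8 gives $\bar{\boldsymbol\omega}_j^\top\mathbf e_g=\lambda^2I_j$ exactly, where

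$$I_j=\sum_{\substack{g'\to g\\ g'\text{ fired for }j}}J_{g'}\;+\;2ss_j\,\mathbb I_{[g\text{ is an enabled data literal}]}.$$

Since $|I_j|\le4$, (4.4) and (A.4) yield

$$\boldsymbol\omega_j^\top\mathbf x=\lambda^2\big(H_j+O(TR\lambda)\big),\qquad H_j:=I_j+\boldsymbol\omega_j^{\circ\top}\mathbf b_g.\tag{A.5}$$

If $s_j=-s$, no node of $\mathcal C^s$ has fired for $j$. Then $I_j\le0$ and $\boldsymbol\omega_j^{\circ\top}\mathbf b_g\le-3+2$, so $H_j\le-1$.

If $s_j=s$, let $\nu$ and $\nu'$ count the predecessors and successors of $g$ that have fired for $j$. When $g$ is not a relay, its successors are relays whose only predecessor is $g$. They cannot fire before $g$, so $\nu'=0$. When $g$ is a relay, $\nu,\nu'\in\{0,1\}$. The values of $H_j$ are therefore as follows.

| Node | $H_j$ |
|---|---|
| data literal | $-1+2\,\mathbb I_{[g\text{ enabled}]}$ |
| "seed bit $a$ is 1" | $-1+2\beta_{j,a}$ |
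| "seed bit $a$ is 0" | $1-2\beta_{j,a}$ |
| OR gate | $-1+2\nu$ |
| AND gate | $-3+2\nu$ |
| relay | $-3+4\nu+2\nu'$ |

In every row, $H_j\ge1$ if $g$ is enabled for $j$, and $H_j\le-1$ otherwise. For small $c_0$, the term $O(TR\lambda)$ in (A.5) is at most $1/2$ in absolute value. So the active neurons are exactly those for which $g$ fires in Definition 8.

If there are none, the gradient is zero. Otherwise they all have sign $s=-y$ and preactivation at least $\lambda^2/2$, so $y\Phi\le-\Gamma$. By (A.2), each subtracts $\mathbf x$ up to an error of $\lambda^3$. This completes the induction. $\square$

### A.2 Proofs on Generalization

*Proof of Lemma 3.* Fix $j$, and evaluate $\mathcal C^{s_j}$ on the loaded examples and the seed of $j$. By induction on the firing time, every node that fires for $j$ has value 1.

Conversely, all slots are loaded in the first block of $E_2$. List the nodes of $\mathcal C^{s_j}$ in topological order; there are at most $Q-1$ of them. By induction on $p$, if the $p$-th node has value 1, then it has fired by the end of block $p+1$. So for $t>T_0$ the fired nodes are exactly those of value 1, and (4.2) gives

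$$\boldsymbol\omega_j^{\circ\top}\mathbf b_{\mathbf u}=\big\langle\mathbf v^{s_j}_{r(j)},\bar{\mathbf u}\big\rangle.$$

The coordinate of an undrawn tag changes only through gradient errors, so $|\boldsymbol\omega_j^\top\mathbf e_\kappa|\le2\lambda^4$ by (A.1). For $\mathbf x=\mathbf x(\mathbf e_\kappa,\lambda^3\mathbf b_{\mathbf u})$, (A.4) now gives

$$\boldsymbol\omega_j^\top\mathbf x=\lambda^3\Big(\big\langle\mathbf v^{s_j}_{r(j)},\bar{\mathbf u}\big\rangle+O(R\lambda)\Big).$$

Neurons $j$ and $j+m/2$ have the same seed and opposite signs. Since $\sigma$ is 1-Lipschitz, (3.2) becomes

$$\frac{2K}{\eta\lambda^3}\Phi(\mathbf W_t;\mathbf x)=K\sum_r\mu_r\Big(\sigma\big(\langle\mathbf v_r^+,\bar{\mathbf u}\rangle\big)-\sigma\big(\langle\mathbf v_r^-,\bar{\mathbf u}\rangle\big)\Big)+O(KR\lambda).$$

Each difference in the sum is at most $(k+1)B$ in absolute value. By part 5 of $E_1$, replacing $\mu_r$ by $1/K$ changes the right side by at most $1/4$. The last term is also at most $1/4$ for small $c_0$. $\square$

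*Proof of Theorem 4.* Condition on $\mathbf W_1$, the encoding randomness $\xi_1,\dots,\xi_n$ and the indices $i_1,\dots,i_T$. These variables are independent of the raw sample. They determine whether $E_1\cap E_2$ holds and which training example is loaded into each slot. Different slots receive different training examples, because their types differ. So on $E_1\cap E_2$ the loaded raw examples are conditionally i.i.d. from $\mathcal D$. By Lemma 1, with probability at least $1-\delta'-11\delta$, the event $E_1\cap E_2$ holds and $\operatorname{err}_{\mathcal D}(h)\le\varepsilon'$.

A test example is synthetic with probability at most $\varepsilon$. It is ordinary with a tag drawn in training with probability at most $T/\lceil T/\varepsilon\rceil\le\varepsilon$. In all other cases Lemma 3 applies. Since $h$ is integer-valued, $yh(\mathbf u)>0$ then implies $y\Phi(\mathbf W_t;\mathbf x)>0$. This proves the error bound.

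The polynomial bounds follow from the definitions in Section 4.1 and $d=N+2+Q+\lceil T/\varepsilon\rceil$. $\square$

*Proof of Corollary 5.* Let $A$ run each of the fewer than $2M$ programs for $M$ steps on the first $M$ examples, replacing invalid outputs by the zero network. It returns the network with the least error on $\lceil2\varepsilon^{-2}\log(4M/\delta)\rceil$ further examples. This computation has a circuit of polynomial size.

By Hoeffding's inequality, with probability at least $1-\delta$ all the empirical errors are within $\varepsilon/2$ of their means. So $A$ has error at most $\varepsilon'+\varepsilon$ with probability at least $1-\delta'-\delta$. Apply Theorem 4. $\square$

### A.3 Proofs on Parities

*Proof of Corollary 6.* Let $A$ find a parity consistent with $n_0=\lceil(k+\log(1/\delta))/\varepsilon\rceil$ examples by Gaussian elimination over $\mathbb F_2$. The probability that some consistent parity has error above $\varepsilon$ is at most $2^ke^{-\varepsilon n_0}\le\delta$.

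For integers $0\le p\le k$,

$$(-1)^p=\sigma(1)-\sigma(2p)+\sum_{r=1}^{k-1}(-1)^{r+1}\sigma(4p-4r),$$

because the right side equals 1 at $p=0$ and has successive slopes $-2,2,-2,\dots$ Taking $p=\mathbf v^\top\mathbf u$ writes any parity in the form (3.3) with $K\le k+1$ and $B=4k$. Apply Theorem 4 with $T=T_0$. $\square$

*Proof of Theorem 7.* For fixed $\mathbf W$, let $\mathbf G(\mathbf u,y)=\mathbb E_\xi\nabla f(\mathbf W;\operatorname{Enc}(\mathbf u,y;\xi))$. Since the inputs have unit norm, $\|\nabla f\|_2\le1$. Let $\mathbf g_{\mathbf v}(\mathbf W)$ be the population gradient for the target $\chi_{\mathbf v}$, and let $\mathbf g_*(\mathbf W)$ be the one for uniformly random raw labels. Then

$$\mathbf g_{\mathbf v}-\mathbf g_*=\mathbb E_{\mathbf u}\Big[\chi_{\mathbf v}(\mathbf u)\,\frac{\mathbf G(\mathbf u,1)-\mathbf G(\mathbf u,-1)}2\Big].$$

Parseval's identity gives $\mathbb E_{\mathbf v}\|\mathbf g_{\mathbf v}-\mathbf g_*\|_2^2\le2^{-k}$. So this norm exceeds $\tau/2$ with probability at most $4/(\tau^22^k)$.

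For each $\mathbf v$, the quantity $\|\nabla F_S-\mathbf g_{\mathbf v}\|_2$ has mean at most $n^{-1/2}\le\tau/4$. By McDiarmid's inequality, it exceeds $\tau/2$ with probability at most $e^{-n\tau^2/32}\le2^{-k}$.

Let $\widetilde{\mathbf W}_t$ be the trajectory from $\mathbf W_1$ that uses the gradients $\mathbf g_*$. It is independent of $\mathbf v$ and $S$. By a union bound, except with probability $5T'/(\tau^22^k)$,

$$\|\nabla F_S(\widetilde{\mathbf W}_t)-\mathbf g_*(\widetilde{\mathbf W}_t)\|_2\le\tau\qquad\text{for all }t\le T'.$$

Choose $\boldsymbol\zeta_t=\mathbf g_*(\mathbf W_t)-\nabla F_S(\mathbf W_t)$ whenever this vector has norm at most $\tau$, and $\boldsymbol\zeta_t=0$ otherwise. On the event above, $\mathbf W_{T'+1}=\widetilde{\mathbf W}_{T'+1}$.

On the faithful part of the encoding, the test input does not depend on $\mathbf v$, and for $\mathbf u\ne0$ the label $\chi_{\mathbf v}(\mathbf u)$ is a uniform sign. So $\widetilde{\mathbf W}_{T'+1}$ has expected error at least $(1-\varepsilon)(1-2^{-k})/2$. Subtracting the exceptional probability proves the claim. $\square$

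## B Future directions

Our gates rely on a single step overshooting the point at which a neuron becomes inactive. We do not know whether polynomial-time universality holds on the unit sphere at the small step sizes of [14]. Our encoding also reads and changes labels on the synthetic examples, and it is open whether a map of the inputs alone suffices. Finally, an analogous construction for deep networks might remove the requirement that the learner output a shallow network.
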